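\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\D}{\mathcal D}
\newcommand{\e}{\epsilon}
\newcommand{\ff}{\varphi}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\conv}{\operatorname{conv}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Greedy optimization at the rate of greedy approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider sparse minimization of a function $E$ on a Banach space $X$ when the dictionary is accessible only through weak greedy steps. For convex $E$ with modulus of smoothness of power type $q$, Temlyakov proved the rate $m^{1-q}$. Let $X$ have modulus of smoothness of power type $r$. We construct a greedy algorithm whose value after $m$ steps is at most the supremum of $E$ over the ball of radius $CAm^{1/r-1}$ about any element of atomic norm at most $A$. The function need only be quasiconvex, and neither the element nor $A$ is given to the algorithm. Under Temlyakov's assumptions this yields the rate $m^{-q(1-1/r)}$, which is better whenever $r>q$. The radius is optimal in order for every weakness sequence, and the classical algorithms do not attain the new rate even in a Hilbert space. We also give a version for minimization over the convex hull of the dictionary and an explicit first order version.
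\end{abstract}

\section{Introduction}

Let $X$ be a real Banach space and let $E:X\to\mathbb R$. Our goal is to come close to
$$
E^*:=\inf_{x\in X}E(x)
$$
with a linear combination of few elements of a given system $\D$. The search through $\D$ is usually the expensive part of this task, so we measure the error against the number of such searches.

Throughout, $\D$ is a symmetric dictionary: $\D=-\D$, its elements have norm at most one, and its span is dense in $X$. Its closed convex hull is denoted by $A_1(\D)$. Fix a weakness sequence $\tau=\{t_k\}\subset[0,1]$. A {\it weak greedy step} takes a functional $F_m\in X^*$ and returns some $\ff_m\in\D$ with
\begin{equation}\label{greedy}
F_m(\ff_m)\ge t_m\sup_{g\in\D}F_m(g)=t_m\sup_{g\in A_1(\D)}F_m(g).
\end{equation}
We write $D:=\{x:E(x)\le E(0)\}$ and use two moduli of smoothness, one for the space and one for the function:
\begin{align*}
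\rho(u)&:=\sup_{\|x\|=\|y\|=1}\tfrac12\left(\|x+uy\|+\|x-uy\|\right)-1,\\
\rho(E,u)&:=\tfrac12\sup_{x\in D,\ \|y\|=1}|E(x+uy)+E(x-uy)-2E(x)|.
\end{align*}
A prime on an exponent denotes the conjugate exponent, $q':=q/(q-1)$.

Temlyakov \cite{T} studied algorithms that start at $G_0=0$ and apply (\ref{greedy}) to $F_m=-E'(G_{m-1})$. In the Weak Chebyshev Greedy Algorithm, WCGA(co), the point $G_m$ minimizes $E$ on $\spn(\ff_1,\dots,\ff_m)$. In the Weak Greedy Algorithm with Free Relaxation, WGAFR(co), it minimizes $E$ on $\spn(G_{m-1},\ff_m)$. We quote his main result in the form proved in Theorems 2.2 and 4.2 of \cite{T}.

\begin{Theorem}[\cite{T}]\label{Told}
Let $E$ be convex and Fr\'echet differentiable, let $D$ be bounded, and let $\rho(E,u)\le\gamma u^q$, $1<q\le2$. Suppose that $\e\ge0$, $A\ge1$ and $f\in D$ satisfy
\begin{equation}\label{feps}
E(f)\le E^*+\e,\qquad f/A\in A_1(\D).
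\end{equation}
Then both algorithms satisfy, with $C_1,C_2$ independent of $m$, $\e$ and $A$,
\begin{equation}\label{old}
E(G_m)-E^*\le\max\Big(2\e,\ C_1A^q\Big(C_2+\sum_{k=1}^mt_k^{q'}\Big)^{-q/q'}\Big).
\end{equation}
\end{Theorem}

For $t_k=t>0$ the rate is $m^{1-q}$. Dereventsov and Temlyakov \cite{DT} extended (\ref{old}) to all weak biorthogonal greedy algorithms. Faster rates are known under further assumptions, such as uniform convexity of $E$ \cite{NP} or small entropy of $A_1(\D)$ \cite{LZ}.

For arbitrary dictionaries, the improvements of the exponent that we know of concern the Euclidean norm, exact greedy steps, and minimization over a given bounded set, which amounts to knowing $A$. In that setting the rate $m^{-1/2}$ for Lipschitz functions is proved in \cite{TJNO} and \cite{AN}. For functions that are $q$-smooth on the whole space, Ouyang and Squires \cite{OS} obtained $m^{-(3q-2)/4}$, and Zhao \cite{Z1,Z2} recently obtained the optimal rate $m^{-q/2}$. When the parameters of the problem are unknown, the methods of \cite{Z1} lose a logarithmic factor.

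Our benchmark comes from approximation theory. Assume that
\begin{equation}\label{smooth}
\rho(u)\le\gamma_Xu^r,\qquad 1<r\le2,
\end{equation}
and put
$$
T_m:=\sum_{k=1}^mt_k^{r'},\qquad
\delta_m:=18\,\gamma_X^{1/r}(1+T_m)^{-1/r'}.
$$
If an element $f$ with $f/A\in A_1(\D)$ is given, then $m$ weak greedy steps approximate it with error of order $A\delta_m$ (see \cite[Theorem 1.1]{T}). In optimization $f$ is not given. It cannot be found from $E$ alone, because the best choice depends on $\D$ and may lie far from every minimizer of $E$. We show that not knowing $f$ costs only a constant factor in this distance.

We replace the derivative in the greedy step by an average of separating functionals. For $F\in X^*$ with $\|F\|=1$, let
$$
h(F):=\inf\{E(x):F(x)<0\}.
$$
For a subspace $L$, a level $\ell\in[-\infty,\infty]$ and a number $a\in[0,1]$, define
\begin{align*}
W(L,\ell)&:=\conv\{F\in X^*:\ \|F\|=1,\ F|_L=0,\ h(F)>\ell\},\\
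H(L,a)&:=\sup\{\ell\in\mathbb R:\ W(L,\ell)\text{ has an element of norm}\le a\}.
\end{align*}
No closure is taken in the definition of $W$, and $\sup\emptyset=-\infty$. These definitions do not involve the dictionary.

\medskip
{\bf Weak Averaged Chebyshev Greedy Algorithm (WACGA).}
Start with $\Phi_0:=\{0\}$, $a_1:=0$ and cycle number $j:=0$. Iteration $m\ge1$ consists of four steps.

(1) Put $b_m:=\min(1,a_m+2^{-j}t_m^{r'})$ and $\ell_m:=H(\Phi_{m-1},a_m)$. Choose any $F_m\in W(\Phi_{m-1},\ell_m)$ with $\|F_m\|\le b_m$. If there is none, choose $F_m\in X^*$ arbitrarily.

(2) Take any $\ff_m\in\D$ satisfying (\ref{greedy}).

(3) Put $\Phi_m:=\spn(\ff_1,\dots,\ff_m)$ and let $G_m$ minimize $E$ on $\Phi_m$.

(4) If $b_m<1$, put $a_{m+1}:=b_m$. Otherwise cycle $j$ is complete: put $a_{m+1}:=0$ and increase $j$ by one.
\medskip

If the minimum in (3) is not attained, $E(G_m)$ stands for the infimum. No other step uses $G_m$. Recall that $E$ is {\it quasiconvex} if all the sets $\{x:E(x)<\ell\}$ are convex. Our main result is proved in Section 2.

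\begin{Theorem}\label{Tmain}
Let $X$ satisfy (\ref{smooth}) and let $E:X\to\mathbb R$ be quasiconvex. For every dictionary, every weakness sequence and every realization of the WACGA, the inequality
\begin{equation}\label{main}
E(G_m)\le\sup_{\|y\|\le A\delta_m}E(f+y)
\end{equation}
holds simultaneously for all $m\ge1$, all $A>0$ and all $f$ with $f/A\in A_1(\D)$.
\end{Theorem}

\begin{Corollary}\label{Cmain}
Let $X$ satisfy (\ref{smooth}). Let $E$ be convex with $\rho(E,u)\le\gamma u^q$, $1\le q\le2$, and let $f\in D$ satisfy (\ref{feps}). Then for the WACGA
\begin{equation}\label{new}
E(G_m)-E^*\le\max\Big(2\e,\ C\gamma A^q\Big(1+\sum_{k=1}^mt_k^{r'}\Big)^{-q/r'}\Big),
\end{equation}
where $C=4\cdot36^q\gamma_X^{q/r}$.
\end{Corollary}

Let us compare (\ref{new}) with (\ref{old}). Unless $0$ is already a minimizer, the assumptions of Theorem \ref{Told} force (\ref{smooth}) with $r=q$ in an equivalent norm (Proposition \ref{Prenorm}). So the corollary always recovers the order of (\ref{old}). If $r>q$, it replaces $m^{1-q}$ by the smaller quantity $m^{-q/r'}$. In $L_p$ with $2\le p<\infty$, for example, the new rate is $m^{-q/2}$, which for $q=1.1$ is $m^{-0.55}$ in place of $m^{-0.1}$.

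In the Euclidean case the exponent $q/2$ is that of \cite{Z1}. Here it is obtained with weak steps, with $A$, $q$ and $\gamma$ unknown, and without a logarithm. Theorem \ref{Tmain} also needs no smoothness, continuity or convexity of $E$. A bound $E(f+y)-E^*\le\gamma\|y\|^q$ near the single point $f$ gives the rate $m^{-q/r'}$, for any $q>0$.

The WACGA makes one greedy step per iteration, but its step (1) uses global information on $E$. Section 3 treats minimization over $A_1(\D)$ in the same model. Section 4 obtains the rate $m^{-q/r'}$, still from a growth bound at one point, by an explicit algorithm that sees $E$ only through subgradients. Section 5 shows that the order of $\delta_m$ is optimal, and that $m^{1-q}$ cannot be improved for the WCGA(co) or the WGAFR(co) even in $\ell_2$.

\section{The Weak Averaged Chebyshev Greedy Algorithm}

The set $W(L,\ell)$ is convex, lies in the unit ball of $X^*$, and shrinks when $L$ or $\ell$ grows. Each of its elements is a finite convex combination, and so also belongs to $W(L,\tilde\ell)$ for some real $\tilde\ell>\ell$. Hence
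\begin{equation}\label{equiv}
H(L,a)>\ell\iff W(L,\ell)\text{ has an element of norm}\le a.
\end{equation}
In the next two lemmas $E$ is quasiconvex, $f/A\in A_1(\D)$, $\beta>0$, and
$$
M:=\sup_{\|y\|\le A\beta}E(f+y)<\infty.
$$

\begin{Lemma}\label{Lends}
Let $L$ be a subspace of $X$.

{\rm(a)} Every $F\in W(L,M)$ satisfies $F(f)\ge A\beta$. In particular, $H(L,0)\le M$.

{\rm(b)} If $H(L,1)\le M$, then $\inf_LE\le M$.
\end{Lemma}
\begin{proof}
(a) If $\|F\|=1$ and $h(F)>M$, then $F(f+y)\ge0$ for all $\|y\|\le A\beta$. Thus $F(f)\ge A\beta$, and this inequality passes to convex combinations. So $0\notin W(L,M)$, and (\ref{equiv}) gives $H(L,0)\le M$.

(b) Suppose that $\ell:=\inf_LE>M$. The convex set $S:=\{x:E(x)<\ell\}$ contains a ball about $f$ and does not meet $L$. By the Hahn--Banach theorem there is a functional $F$ of norm one that vanishes on $L$ and is nonnegative on $S$. Then $h(F)\ge\ell>M$, so $H(L,1)>M$ by (\ref{equiv}).
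\end{proof}

It remains to pass from $a=0$ to $a=1$. The next lemma shows how far one greedy step takes us.

\begin{Lemma}\label{Lkey}
Suppose that at iteration $m$ there is a $\mu\ge0$ with
\begin{equation}\label{step}
b_m-a_m\le\mu t_m\beta/4-\rho(\mu).
\end{equation}
Then $H(\Phi_{m-1},a_m)\le M$ implies $H(\Phi_m,b_m)\le M$.
\end{Lemma}
\begin{proof}
Suppose that $\ell_m\le M<H(\Phi_m,b_m)$. By (\ref{equiv}) there is a functional
$$
F\in W(\Phi_m,M)\subset W(\Phi_{m-1},\ell_m),\qquad \|F\|\le b_m.
$$
So the first choice in step (1) was available, and $F_m$ is also an element of $W(\Phi_{m-1},\ell_m)$ of norm at most $b_m$. This set contains $(F_m+F)/2$. Since $\ell_m=H(\Phi_{m-1},a_m)$, relation (\ref{equiv}) gives $\|F_m+F\|>2a_m$. Choose $x$ with
$$
\|x\|=1,\qquad (F_m+F)(x)>2a_m.
$$

Put $v:=\frac12(\ff_m-t_mf/A)$, so that $\|v\|\le1$. By (\ref{greedy}), $F_m(v)\ge0$. On the other hand $F(\ff_m)=0$, so Lemma \ref{Lends}(a) gives $F(v)\le-t_m\beta/2$. Therefore
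\begin{align*}
2a_m+\mu t_m\beta/2&<F_m(x+\mu v)+F(x-\mu v)\\
&\le b_m\left(\|x+\mu v\|+\|x-\mu v\|\right)\le2b_m+2\rho(\mu),
\end{align*}
where we used $b_m\le1$ and the monotonicity of $\rho$. This contradicts (\ref{step}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tmain}]
Since $\rho(2)\ge1$, we have $\gamma_X^{1/r}\ge1/2$. If no cycle is complete after $m$ iterations, then $T_m<1$ and $\delta_m>1$. In this case we may take $y=-f$ in (\ref{main}), and the claim follows from $E(G_m)\le E(0)$.

Otherwise let $j$ be the last complete cycle. The sum of $t_k^{r'}$ over a complete cycle $i$ is less than $2^i+1$. The sum over the unfinished cycle $j+1$ is less than $2^{j+1}$. Hence
$$
1+T_m\le2^{j+2}+j+1\le5\cdot2^j.
$$
As $8\sqrt5<18$, the number $\beta:=8\gamma_X^{1/r}2^{-j/r'}$ is at most $\delta_m$. It suffices to prove $E(G_m)\le M$ for this $\beta$, and we may assume $M<\infty$.

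For an iteration $k$ of cycle $j$ take $\mu:=(2^{-j}t_k^{r'}/\gamma_X)^{1/r}$. Then
$$
\rho(\mu)\le2^{-j}t_k^{r'},\qquad \mu t_k\beta/4=2\cdot2^{-j}t_k^{r'},
$$
so (\ref{step}) holds at iteration $k$. The cycle begins with $a_k=0$, where $H(\Phi_{k-1},a_k)\le M$ by Lemma \ref{Lends}(a). Lemma \ref{Lkey} carries this inequality through the cycle. At its last iteration $n\le m$ we get $H(\Phi_n,1)\le M$. By Lemma \ref{Lends}(b), $E(G_m)\le\inf_{\Phi_n}E\le M$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cmain}]
Since $f\in D$ and $E(f-y)\ge E^*$, the definition of $\rho(E,u)$ gives
\begin{equation}\label{onepoint}
E(f+y)-E^*\le2\e+2\gamma\|y\|^q,\qquad y\in X.
\end{equation}
The point $f+y$ is the midpoint of $f$ and $f+2y$. Thus
$$
E(f+y)-E^*\le\tfrac32\e+\gamma\|2y\|^q\le\max\left(2\e,\,4\gamma\|2y\|^q\right).
$$
Now apply (\ref{main}).
\end{proof}

We finish the section by checking that (\ref{smooth}) is no restriction in the setting of Theorem \ref{Told}. Renorming facts of this kind are classical (see \cite{DGZ}). We include the proof because $E$ is assumed smooth only on $D$.

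\begin{Proposition}\label{Prenorm}
Let $E$ be as in Theorem \ref{Told} and let $E(0)>E^*$. Then $X$ has an equivalent norm, not exceeding $\|\cdot\|$, that satisfies (\ref{smooth}) with $r=q$ and a constant depending on $E$.
\end{Proposition}
\begin{proof}
The number $E^*$ is finite, because $D$ is bounded and $E$ has a continuous affine minorant. Put $c:=(E(0)-E^*)/2$ and choose $x_0$ with $E(x_0)\le E^*+c/2$. Define
$$
N(y):=E(x_0+y)+E(x_0-y)-2E(x_0).
$$
If $N(y)\le c$, then $x_0\pm y\in D$. Also $N(y)\le2\gamma\|y\|^q$. So $\{y:N(y)\le c\}$ is the unit ball of an equivalent norm $|\cdot|$. By convexity, $N(y)\ge c|y|$ when $|y|\ge1$.

Let $|x|=1$ and $g:=N'(x)$. Then $g(x)\ge N(x)=c$, and $F:=g/g(x)$ is a norming functional of $x$ for $|\cdot|$. If $F(z)=0$, then $N(x-z)\ge c$, and hence $N(x+z)\le c+4\gamma\|z\|^q$. This gives $|x+z|\le1+C|z|^q$. For $|y|\le1/2$ write $y=F(y)x+z$, where $F(z)=0$ and $|z|\le2|y|$. Then
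$$
|x+y|=(1+F(y))\Big|x+\frac{z}{1+F(y)}\Big|\le1+F(y)+C'|y|^q.
$$
Adding the same inequality for $-y$ proves (\ref{smooth}) for $u\le1/2$. For larger $u$ use $\rho(u)\le u$. Finally, multiplying the norm by a small constant does not change its modulus.
\end{proof}

\section{Relaxation. Minimization over the convex hull}

We now require $G_m\in A_1(\D)$. At a constrained minimizer the derivative of $E$ need not vanish, so we replace the supremum over a ball by a supremum of averages. We use Xu's inequality \cite{X}: under (\ref{smooth}) there is a constant $K=K(X,r)\ge1$ such that
\begin{equation}\label{Xu}
\|x+y\|^r\le\|x\|^r+r\|x\|^{r-1}F_x(y)+K\|y\|^r,\qquad x,y\in X.
\end{equation}
Here $F_x$ is the norming functional of $x$, and $F_x:=0$ if $x=0$.

Let $\sigma_1,\sigma_2,\dots$ be independent random signs. Let $\mathcal Z$ be the class of finite sums $Z=\sum_i\sigma_id_i$ in which $d_i\in X$ depends only on $\sigma_1,\dots,\sigma_{i-1}$ and $\sum_i\mathbb E\|d_i\|^r\le1$. Iterating (\ref{Xu}) gives $\mathbb E\|Z\|^r\le K$. Define
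$$
U(x,u):=\sup_{Z\in\mathcal Z}\mathbb E\,E(x+uZ),\qquad x\in X,\ u\in\mathbb R.
$$

{\bf Relaxed Envelope Greedy Algorithm (REGA).}
Start with $G_0:=0$. At iteration $m\ge1$ put $\eta_m:=2/(m+1)$ and $u_m:=4\eta_m^{1/r'}$.

(1) Take a subgradient $(g_m,\lambda_m)\in X^*\times\mathbb R$ of $U$ at $(G_{m-1},u_m)$.

(2) Take $\ff_m\in\D$ satisfying (\ref{greedy}) with $F_m=-g_m$ and $t_m=1$. We assume that it exists.

(3) Put $G_m:=(1-\eta_m)G_{m-1}+\eta_m\ff_m$.

\begin{Theorem}\label{Thull}
Let $X$ satisfy (\ref{smooth}) and let $E$ be convex. Suppose that for some $f\in A_1(\D)$, $g\in X^*$ and $1\le q\le r$,
$$
E(f+y)\le E(f)+g(y)+\gamma\|y\|^q,\qquad y\in X.
$$
Then the REGA satisfies $E(G_m)-E(f)\le C(X,r)\gamma m^{-q/r'}$ for all $m\ge1$.
\end{Theorem}
\begin{proof}
The function $U$ is convex and $U(x,u)\ge E(x)$. It is even in $u$, hence nondecreasing for $u\ge0$. The hypothesis and the bound $\mathbb E\|Z\|^q\le K$ show that $U$ is bounded above on bounded sets. So it is continuous and has subgradients. Since $\mathbb EZ=0$, we also have $U(f,u)\le E(f)+K\gamma|u|^q$.

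Fix $m$ and write $x:=G_{m-1}$, $\eta:=\eta_m$, $u:=u_m$, $y:=\eta(\ff_m-x)$. Then $\|y\|^r\le(2\eta)^r\le\eta u^r/2$. Given $Z_+,Z_-\in\mathcal Z$, let one more random sign, placed first, choose between $y+uZ_+$ and $-y+(1-\eta)uZ_-$. The resulting sum belongs to $u\mathcal Z$, because
$$
\|y\|^r+\tfrac12u^r+\tfrac12(1-\eta)^ru^r\le u^r.
$$
Hence $U(x+y,u)+U(x-y,(1-\eta)u)\le2U(x,u)$. We apply the subgradient inequality to the second term, then the inequality $g_m(\ff_m)\le g_m(f)$, and then the subgradient inequality at the point $(f,2u)$. This gives
\begin{align*}
U(G_m,u)&\le U(x,u)+\eta\left(g_m(\ff_m-x)+\lambda_mu\right)\\
&\le(1-\eta)U(x,u)+\eta U(f,2u).
\end{align*}
Put $c_m:=U(G_m,u_m)-E(f)$ and $c_0:=0$. Since $u_m$ decreases and $\eta_1=1$, we obtain
$$
m(m+1)c_m\le(m-1)m\,c_{m-1}+2mK\gamma(2u_m)^q.
$$
As $q/r'\le1$, summation gives $c_m\le C\gamma m^{-q/r'}$. Finally, $E(G_m)-E(f)\le c_m$.
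\end{proof}

For exact steps and $q<r$ this improves the rate $m^{1-q}$ of \cite[Theorem 3.2]{T}. The algorithm uses neither $q$ nor $\gamma$.

\section{A first order algorithm}

In this section $X$ satisfies (\ref{smooth}), and $X^*$ has modulus of smoothness of power type $s\in(1,2]$. In particular, $X$ is reflexive. The function $E$ is convex and continuous. Constants $C$ may depend on $X$, $r$ and $s$.

\begin{Theorem}\label{Tfirst}
Let $t\in(0,1]$, $q\ge1$, $A,\gamma>0$, $\e\ge0$ and $m\ge1$ be given. Suppose that some unknown $f$ with $f/A\in A_1(\D)$ satisfies
\begin{equation}\label{growth}
E(f+y)-E^*\le\e+\gamma\|y\|^q,\qquad y\in X.
\end{equation}
The algorithm described below makes at most $m$ greedy steps with weakness parameter $t$ and evaluates at most $C(m+m^{s'/r'})$ subgradients of $E$. It returns a linear combination $G\in(A/t)A_1(\D)$ of the selected elements such that
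$$
E(G)-E^*\le5\e+C(q)\gamma(A/t)^qm^{-q/r'}.
$$
\end{Theorem}

By (\ref{onepoint}), the assumptions of Theorem \ref{Told} imply (\ref{growth}) with $2\e$ and $2\gamma$. In a Hilbert space, and in $L_p$ with $1<p\le2$, we have $s'\le r'$. There the algorithm evaluates $O(m)$ subgradients.

We start with a standard estimate from the analysis of dual averaging. For $\beta\in(0,1]$ define $R\ge1$ by $2^rKR^{1-r}=\beta/2$, so that $R/\beta=C\beta^{-r'}$. Put
$$
N(x):=(R^r+\|x\|^r)^{1/r},\qquad P(x):=(\|x\|/N(x))^{r-1}F_x.
$$
Then $\|P(x)\|\le1$. The same construction in $X^*$, with exponent $s$, gives a number $R_*$ and a map $P_*$ from $X^*$ to the unit ball of $X$.

\begin{Lemma}\label{Lregret}
Let $x_0=0$ and $x_i=x_{i-1}+v_i$, where $\|v_i\|\le2$. Then
$$
\|x_n\|\le\sum_{i=1}^n\langle P(x_{i-1}),v_i\rangle+R+n\beta/2.
$$
The same holds in $X^*$ with $P_*$ and $R_*$.
\end{Lemma}
\begin{proof}
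By (\ref{Xu}) and the concavity of $a\mapsto a^{1/r}$,
$$
N(x+v)\le N(x)+\langle P(x),v\rangle+KR^{1-r}\|v\|^r.
$$
Sum these inequalities, and use $N(0)=R$ and $N(x_n)\ge\|x_n\|$.
\end{proof}

{\bf Basic routine with parameters $\beta\in(0,1]$ and $\Delta>0$.}
Put $n:=\lceil2R/\beta\rceil$, $B:=\lceil2R_*/(\beta n)\rceil$ and $\Lambda:=\Delta/\beta$. Start with $Q_0:=0\in X$ and $\Psi:=0\in X^*$. Round $k=1,\dots,n$ consists of three steps.

(1) Put $F_k:=P(Q_{k-1})$ and take $\ff_k\in\D$ satisfying (\ref{greedy}) with parameter $t$.

(2) Repeat the following until the weights $w$ of this round add up to $B$. Put $z:=P_*(\Psi)$ and take a subgradient $g$ of $E$ at $z$. Let $w$ be the smaller of $(1+\|g\|/\Lambda)^{-1}$ and the weight still missing. Replace $\Psi$ by $\Psi-w(F_k+g/\Lambda)$.

(3) Put $y_k:=B^{-1}\sum wz$, summing over this round, and $Q_k:=Q_{k-1}+y_k-\ff_k$.

The output is the pair $x:=n^{-1}\sum_k\ff_k$, $y:=n^{-1}\sum_ky_k$.

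\begin{Lemma}\label{Lbasic}
Suppose that $f\in tA_1(\D)$ and $E(f+v)\le E^*+\Delta$ for $\|v\|\le\beta$. Then the routine makes at most $C\beta^{-r'}$ greedy steps and at most $C(\beta^{-r'}+\beta^{-s'})$ subgradient evaluations. Its output satisfies
$$
\|x-y\|\le5\beta,\qquad E(y)\le E^*+5\Delta.
$$
\end{Lemma}
\begin{proof}
Consider the first $I$ repetitions in step (2), counted over all rounds. Let $k(i)$ be the round of repetition $i$. Lemma \ref{Lregret} in $X^*$ and the inequality $\Psi(f)\le\|\Psi\|$ give
$$
\sum_{i=1}^Iw_i\langle F_{k(i)}+g_i/\Lambda,\,z_i-f\rangle\le R_*+I\beta/2\le(nB+I)\beta/2.
$$
Using the subgradient inequality for all the points $f+v$, $\|v\|\le\beta$, we get
$$
g_i(z_i-f)\ge E(z_i)-E^*-\Delta+\beta\|g_i\|.
$$
We have $\sum w_i\le nB$. Also $w_i\|g_i\|/\Lambda=1-w_i$ for all but at most $n$ indices, so $\sum w_i\|g_i\|/\Lambda\ge I-2nB$. Combining these inequalities,
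\begin{equation}\label{balance}
\sum_{i=1}^Iw_iF_{k(i)}(z_i-f)+\frac\beta\Delta\sum_{i=1}^Iw_i(E(z_i)-E^*)+\frac{I\beta}2\le\frac72nB\beta.
\end{equation}
The first sum is at least $-2nB$ and the second is nonnegative. So $I$ is bounded and the routine stops.

Now let $I$ be the total number of repetitions. Since $F_k(\ff_k)\ge F_k(f)$, Lemma \ref{Lregret} in $X$ shows that the first sum in (\ref{balance}) is at least
$$
B\sum_{k=1}^nF_k(y_k-\ff_k)\ge B(\|Q_n\|-n\beta)=nB(\|x-y\|-\beta).
$$
By convexity, the second sum is at least $nB(E(y)-E^*)$. Therefore
$$
\frac{\|x-y\|}\beta+\frac{E(y)-E^*}\Delta+\frac I{2nB}\le\frac92.
$$
All three terms are nonnegative. It remains to note that $n\le C\beta^{-r'}$ and $nB\le n+2R_*/\beta\le n+C\beta^{-s'}$.
\end{proof}

Lemma \ref{Lbasic} gives a sparse point $x$ close to a good point $y$. This does not yet bound $E(x)$ well, since (\ref{growth}) allows $E$ to be steep near $y$. We cancel the discrepancy $x-y$ exactly, by further runs that are shorter and carry smaller weights.

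\begin{proof}[Proof of Theorem \ref{Tfirst}]
Replace $E(x)$ by $E(Ax/t)$ and $f$ by $tf/A$. Then $f\in tA_1(\D)$, and (\ref{growth}) holds with $\Gamma:=\gamma(A/t)^q$ in place of $\gamma$. The point constructed below is to be multiplied by $A/t$ at the end. Fix an integer $J\ge0$ and put
$$
\theta:=2^{-q-1},\qquad\beta_j:=2^{j-J},\qquad\Delta_j:=\e+\Gamma(3\beta_j/\theta)^q.
$$
Let $\xi_{-1}:=0$. For $j=0,\dots,J$ run the basic routine, with parameters $\beta_j$ and $\Delta_j$, on the function $E(\cdot+\xi_{j-1}/\theta)$. Call its output $x^j,y^j$, and put
$$
\xi_j:=x^j-y^j,\qquad z^j:=y^j+\xi_{j-1}/\theta.
$$
If $\|\xi_{j-1}\|\le5\beta_j/2$, then $\beta_j+\|\xi_{j-1}\|/\theta\le3\beta_j/\theta$, so Lemma \ref{Lbasic} applies by (\ref{growth}). By induction,
$$
\|\xi_j\|\le5\beta_j,\qquad E(z^j)-E^*\le5\Delta_j,\qquad 0\le j\le J.
$$
Put $z^{J+1}:=\xi_J/\theta$. Then $\|z^{J+1}-f\|\le5/\theta+1\le3\beta_{J+1}/\theta$, so $E(z^{J+1})-E^*\le\Delta_{J+1}$.

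With $\Theta:=\sum_{j=0}^{J+1}\theta^j$, the definitions give
$$
G:=\Theta^{-1}\sum_{j=0}^J\theta^jx^j=\Theta^{-1}\sum_{j=0}^{J+1}\theta^jz^j.
$$
The first expression shows that $G$ is a combination of the selected elements and lies in $A_1(\D)$. The second, together with convexity and the identity $\theta^j\beta_j^q=2^{-j}2^{-Jq}$, gives
$$
E(G)-E^*\le5\e+10\,\Gamma(3/\theta)^q2^{-Jq}.
$$
In total there are at most $C_02^{Jr'}$ greedy steps, where $C_0\ge1$ is a constant, and at most $C(2^{Jr'}+2^{Js'})$ subgradient evaluations. Take the largest $J$ with $C_02^{Jr'}\le m$. If $m<C_0$, return $G=0$, for which $E(0)-E^*\le\e+\Gamma$.
\end{proof}

\section{Lower bounds}

By a {\it greedy method} we mean any deterministic rule that chooses $F_k$ from $X$, $E$, $\tau$ and $\ff_1,\dots,\ff_{k-1}$, receives an element $\ff_k$ satisfying (\ref{greedy}), and after $m$ steps returns $G_m\in\spn(\ff_1,\dots,\ff_m)$. Let $e_0,e_1,\dots$ be the standard basis of $\ell_r$. For $1<r\le2$ this space satisfies (\ref{smooth}) with $\gamma_X=1/r$.

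\begin{Theorem}\label{Tlow}
Let $X=\ell_r$, $1<r\le2$, and $f:=e_0/2$. For every $E$, $\tau$, $m$ and every greedy method there are a dictionary containing $f$ and admissible answers $\ff_1,\dots,\ff_m$ such that
$$
\|f-G_m\|\ge\tfrac14(1+T_m)^{-1/r'}.
$$
\end{Theorem}

Taking $E(x)=\|x-f\|$ shows that the order of the radius in (\ref{main}) is optimal for every $\tau$. Taking $E(x)=\|x-f\|^q$ with $1\le q\le r$ shows the same for (\ref{new}), since $\rho(E,u)\le u^q$ by Clarkson's inequality.

\begin{proof}
Put $\eta:=\min(1/(4m),\,1-2^{1/r-1})$. When $F_k$ is presented, choose a unit vector $u_k$ annihilated by $F_1,\dots,F_k$, with finite support disjoint from those of $e_0,u_1,\dots,u_{k-1}$. Choose a unit vector $w_k$ with $F_k(w_k)=\|F_k\|$ and a sign $\sigma_k$ with $\sigma_kF_k(f)\ge0$. Put
$$
\psi_k:=\sigma_kt_kf+\tfrac12u_k+\eta w_k.
$$
Then $\|\psi_k\|\le1$ and $F_k(\psi_k)=t_k|F_k(f)|+\eta\|F_k\|$. Let $\ff_k$ maximize $F_k$ over $\pm\psi_1,\dots,\pm\psi_k$.

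Let $\D$ consist of $\pm f$, of $\pm\psi_1,\dots,\pm\psi_m$, and of all $\pm\eta e_i$. Every $g\in\D$ other than $\pm\psi_1,\dots,\pm\psi_k$ satisfies $F_k(g)\le|F_k(f)|+\eta\|F_k\|$, and hence $t_kF_k(g)\le F_k(\psi_k)$. So all the answers are admissible.

Write $G_m=\sum_{k=1}^mc_k\psi_k$, $c_0:=1-\sum_{k=1}^m\sigma_kt_kc_k$ and $c:=(c_0,\dots,c_m)$. Then
$$
\|f-G_m\|\ge\tfrac12\|c\|_r-\eta m\|c\|_\infty\ge\tfrac14\|c\|_r.
$$
By H\"older's inequality, $1\le\|c\|_r(1+T_m)^{1/r'}$.
\end{proof}

The next theorem shows that a new algorithm was needed. In its example the dictionary is an orthonormal basis and one basis vector is a minimizer. Corollary \ref{Cmain} gives the error $O(m^{-q/2})$ there, with an absolute constant.

\begin{Theorem}\label{Tslow}
Let $X=\ell_2$, $\D=\{\pm e_i\}_{i\ge0}$, $t_k=1$ and $1<q\le2$. For every $m$ there is a convex Fr\'echet differentiable function $E$ with
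$$
\rho(E,u)\le u^q,\qquad D\subset\{x:\|x\|\le3\},\qquad E(e_0)=E^*=0,
$$
and a common realization of the WCGA(co) and the WGAFR(co) for which
$$
E(G_m)\ge\tfrac1{12}\big(12(m+1)\big)^{1-q}.
$$
\end{Theorem}
\begin{proof}
Put $n:=m+1$ and $\kappa:=\frac13(12n)^{1-q}$. For $0\le k\le m$ define
$$
v_k:=e_0+e_{k+1}+n^{-1/2}\sum_{i=k+1}^ne_i,\qquad G_k:=n^{-1/2}\sum_{i=1}^ke_i,
$$
and $\lambda_k(y):=1-k/(2n)-\langle v_k,y\rangle$. Note that $\|v_k\|\le3$. Let
$$
V:=\kappa\max(0,\lambda_0,\dots,\lambda_m),\qquad E(x):=\min_{\|y\|\le2}\left(V(y)+\|x-y\|^q\right).
$$
This function is convex and nonnegative, and $E(e_0)=V(e_0)=0$. Since $E(0)\le1$, the set $D$ lies in the ball of radius $3$. In a Hilbert space $\|a+z\|^q+\|a-z\|^q\le2\|a\|^q+2\|z\|^q$. Using the minimizing $y$ of $x$ at both points $x\pm z$, we get
$$
0\le E(x+z)+E(x-z)-2E(x)\le2\|z\|^q.
$$
So $\rho(E,u)\le u^q$ and $E$ is Fr\'echet differentiable.

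We have $\langle v_j,G_k\rangle=0$ for $j\ge k$, and $\langle v_j,G_k\rangle\ge(k-j)/n$ for $j<k$. Hence $\lambda_k(G_k)\ge1/2$, and $\lambda_j(G_k)\le\lambda_k(G_k)-1/(2n)$ for $j\ne k$. Consequently
\begin{equation}\label{active}
V(y)=\kappa\lambda_k(y)\ge\kappa/4\qquad\text{if }\ \|y-G_k\|\le1/(12n).
\end{equation}

The function $x\mapsto\min_{y\in\ell_2}(\kappa\lambda_k(y)+\|x-y\|^q)$ is an affine minorant of $E$ with gradient $-\kappa v_k$. The minimum is attained at $y=x+\alpha v_k/\|v_k\|$, where $q\alpha^{q-1}=\kappa\|v_k\|$, so that $\alpha\le1/(12n)$. For $x=G_k$ this $y$ has norm at most $2$, and by (\ref{active}) the minorant touches $E$ at $G_k$. Thus
$$
-E'(G_k)=\kappa v_k,\qquad E(G_k)\ge\kappa/4.
$$

The largest coordinate of $v_{k-1}$ is the $k$th, so the greedy step at $G_{k-1}$ selects $\ff_k=e_k$. Since $v_k$ is orthogonal to $e_1,\dots,e_k$, the point $G_k$ minimizes $E$ on their span. It also lies in $\spn(G_{k-1},e_k)$. So $G_0,\dots,G_m$ is a realization of both algorithms.
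\end{proof}

\section{Comments}

In \cite{T} each greedy step is shown to lower $E$, and the smoothness of $E$ determines by how much. In Section 2 the value of $E$ need not drop at a given step. Progress is measured by the distance from the origin to the set $W(\Phi_m,M)$, and it is controlled by the smoothness of $X$. The algorithm does not know $M$, but Lemma \ref{Lkey} shows that one functional $F_m$ serves all the relevant values of $M$ at once. This is why no search over parameters is needed.

Several ingredients come from earlier work. The distance from the origin to a convex hull of unit normals is the margin of perceptron theory. Error bounds in terms of the growth of $E$ about one point are known for the normalized subgradient method (see \cite[Section 3.2]{N1} and \cite{G}), whose iterates are not sparse. Producing a smooth function by an extremal problem over martingales goes back to Pisier \cite{P}, and the step sizes in Section 3 are the usual Frank--Wolfe ones.

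The basic routine of Section 4 keeps the points where subgradients are taken apart from the sparse points, as in \cite{TJNO}, \cite{AN} and \cite{Z1}. Applying the greedy step to their accumulated difference is the idea of \cite{AN}. Those papers pass from one sequence to the other by a global Lipschitz or H\"older condition. The exact cancellation in the proof of Theorem \ref{Tfirst} is what removes that condition.

Euclidean lower bounds for exact steps are in \cite{L} and \cite{Z1}. Theorem \ref{Tlow} is a resisting oracle argument that covers $\ell_r$ and all weakness sequences. Theorem \ref{Tslow} is a quantitative relative of Nesterov's example \cite{N2} of the failure of the Frank--Wolfe method for a nonsmooth function. Smoothing a maximum of affine functions to obtain lower bounds is a technique used in \cite{GN}.

Finally, we state the limits of the results. Theorems \ref{Tmain} and \ref{Thull} count greedy steps only, and we claim no bound on the cost of computing $F_m$ or $U$. Theorem \ref{Tfirst} counts subgradients as well, but it needs $A$, $\e$, $\gamma$ and $q$ as input. We do not claim that its subgradient count is optimal for globally smooth functions. In the Euclidean case the optimal count for such functions is attained in \cite{Z2}, which also allows composite objectives.

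\end{document}
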